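\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{inequ}{Inequality}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\Zc}{\mathring{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\btheta}{\boldsymbol{\theta}}

\title{Gaussian Approximation in the Jittered $\beta$-model\\ via Node Deletion and Skorokhod Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

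\begin{document}
\maketitle

\begin{abstract}
Simultaneous inference from a privatized network requires a normal approximation in as many dimensions as there are nodes. \citet{CHKYY} established one for their moment-based estimator in the $\beta$-model, by a long interpolation argument. We give a short, self-contained proof. The error at each node is coupled with a single normal variable that is exactly independent of all edges not meeting that node. Deleting the node barely moves the other errors, so the probability of a rectangle can be factorized one node at a time. No multivariate central limit theorem is used. The same argument yields the phase transition in fixed dimension, without separate treatment of its three regimes. Both theorems are obtained at full strength.
\end{abstract}

\section{Introduction.}

The edges of a network often record confidential relationships, and are therefore perturbed before release. An analyst who receives the perturbed network needs to know how accurately a model can still be fitted. In the $\beta$-model \citep{CDS}, each of the $p$ nodes has its own parameter, so a confidence statement about the whole model concerns $p$ dependent estimators.

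For a fixed number of coordinates, \citet{YX} prove asymptotic normality of the maximum likelihood estimator, and \citet{KS} obtain a counterpart for degrees released with noise. Minimax rates for privately released degrees are studied by \citet{MN}. \citet{CHKYY} consider instead a network in which every edge indicator has been randomly flipped, or jittered, as in \citet{KKS}. They introduce a moment-based estimator and prove two principal limit theorems. Their Theorem 1 shows that a fixed number of coordinates are asymptotically normal, with three regimes for the variance. Their Theorem 3, the harder result and our main target, approximates all $p$ standardized coordinates by independent normal variables.

The leading term of this estimator is a polynomial in the edges with a linear and a cubic part. It is therefore outside the theory for sums of independent vectors \citep{CCK,CCKK}. The proof in \citet{CHKYY}, the only one known to us, interpolates between this polynomial and a Gaussian array indexed by triples of nodes. It expands a smoothed maximum to third order and follows two layers of overlapping triangles through the expansion. General results for nonlinear statistics also exist. \citet{Koike} treats vectors of homogeneous polynomials, which does not literally cover coordinates of mixed degree, and \citet{FK} treat functions of independent variables. A proof built on either would rest on the multivariate form of Stein's method.

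Our proof uses the fact that the limit has independent coordinates. It has three steps.
\begin{itemize}
\item First, we isolate the leading term. The expansion is that of \citet[Proposition 4]{CHKYY}. We derive it again from one elementary moment inequality.
\item Second, we reveal the edges at a node one by one, holding the rest of the network fixed. The leading term at that node is then a scalar martingale with two-valued increments. Embedding it in Brownian motion gives a nearby normal variable independent of the rest of the network. The embedding is classical \citep{Skorokhod,Strassen}, as is its use for normal approximation \citep{HB}.
\item Third, we factorize the probability of a rectangle by a telescoping sum. The closest earlier argument is that of \citet[Theorem 2.1 and Lemma 2.3]{IRZZ}, who develop ideas of \citet{AGG}, among others. They study maxima in random graphs by telescoping, and by replacing the other coordinates with approximations independent of the current one. We prove a version with normal marginals that is uniform over rectangles.
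\end{itemize}
The contribution lies in joining the last two steps: the embedding supplies exactly the independence that the telescoping needs.

Section \ref{sec:model} recalls the model and the estimator. Section \ref{sec:main} states the theorem and deduces the results of \citet{CHKYY} from it. The complete proof is in the supplement that follows.

{\it Notation}. We use $[p]=\{1,\ldots,p\}$, $\|U\|_r=(\E|U|^r)^{1/r}$, and $\one(\cdot)$ for an indicator. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Phi(I)=\int_I\phi$ for an interval $I$. Intervals may be unbounded. The relation $a\ll b$ means $a/b\to0$ as $p\to\infty$, and $a\asymp b$ means that $a/b$ stays between two positive constants.

\section{The $\beta$-model under jittering.}\label{sec:model}

\subsection{Model and release mechanism.}

The original network has independent edge indicators $X_{i,j}=X_{j,i}$, $1\le i<j\le p$, with
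\[
q_{i,j}:=\PP(X_{i,j}=1)=\frac{\exp(\theta_i+\theta_j)}{1+\exp(\theta_i+\theta_j)}\,.
\]

\begin{condition}\label{cond}
$\max_{\ell\in[p]}|\theta_\ell|\le C_0$ for a constant $C_0$ that does not depend on $p$.
\end{condition}

The released network $\bZ=(Z_{i,j})$ is obtained by changing each $0$ to $1$ with probability $\alpha$ and each $1$ to $0$ with probability $\beta$, independently over pairs. Here $\alpha,\beta\in[0,1/2]$ are known and may depend on $p$, and $\gamma:=1-\alpha-\beta>0$. Strict privacy corresponds to small $\gamma$. Put $\Zc_{i,j}=Z_{i,j}-\E Z_{i,j}$ and $\sigma_{i,j}^2=\Var(Z_{i,j})$. Since $\E Z_{i,j}\ge q_{i,j}/2$ and $1-\E Z_{i,j}\ge(1-q_{i,j})/2$, Condition \ref{cond} gives $\sigma_{i,j}^2\asymp1$.

\subsection{The moment-based estimator.}

The definitions in the rest of this section are those of \citet{CHKYY}. Let
\begin{equation}\label{eq:phi}
\begin{split}
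\varphi_{(i,j),1}&=Z_{i,j}-\alpha=\gamma q_{i,j}+\Zc_{i,j}\,,\\
\varphi_{(i,j),0}&=1-\beta-Z_{i,j}=\gamma(1-q_{i,j})-\Zc_{i,j}\,.
\end{split}
\end{equation}
With $N=(p-1)(p-2)$ and $\cH_\ell=\{(i,j):i<j,\ i,j\ne\ell\}$, set
\[
\hat\mu_{\ell,1}=\frac2N\sum_{(i,j)\in\cH_\ell}\varphi_{(i,\ell),1}\varphi_{(i,j),0}\varphi_{(j,\ell),1}\,,\qquad
\hat\mu_{\ell,2}=\frac2N\sum_{(i,j)\in\cH_\ell}\varphi_{(i,\ell),0}\varphi_{(i,j),1}\varphi_{(j,\ell),0}\,,
\]
and $\mu_{\ell,k}=\E\hat\mu_{\ell,k}$. The identity $q_{i,\ell}(1-q_{i,j})q_{j,\ell}=e^{2\theta_\ell}(1-q_{i,\ell})q_{i,j}(1-q_{j,\ell})$ shows that $\theta_\ell=\frac12\log(\mu_{\ell,1}/\mu_{\ell,2})$. The estimator is
\[
\hat\theta_\ell=\tfrac12\log(\hat\mu_{\ell,1}/\hat\mu_{\ell,2})\,,
\]
with an arbitrary value when this expression is undefined. Its asymptotic variance is $\nu_\ell/N$, where $\nu_\ell=(p-2)b_\ell+\tilde b_\ell$ and
\begin{gather*}
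b_\ell=\frac1{p-1}\sum_{i\ne\ell}\lambda_{i,\ell}^2\sigma_{i,\ell}^2\,,\qquad
\tilde b_\ell=\frac{\kappa_\ell^2}{N}\sum_{(i,j)\in\cH_\ell}\sigma_{i,\ell}^2\sigma_{j,\ell}^2\sigma_{i,j}^2\,,\\
\lambda_{i,\ell}=\frac{\gamma^2}{p-2}\sum_{j\ne i,\ell}\bigg\{\frac{q_{j,\ell}(1-q_{i,j})}{\mu_{\ell,1}}+\frac{(1-q_{j,\ell})q_{i,j}}{\mu_{\ell,2}}\bigg\}\,,\qquad
\kappa_\ell=\frac1{\mu_{\ell,1}}+\frac1{\mu_{\ell,2}}\,.
\end{gather*}
Under Condition \ref{cond} we have $\mu_{\ell,k}\asymp\gamma^3$, $\lambda_{i,\ell}\asymp\gamma^{-1}$ and $\kappa_\ell\asymp\gamma^{-3}$, uniformly in the indices. Hence
\begin{equation}\label{eq:orders}
b_\ell\asymp\gamma^{-2}\,,\qquad \tilde b_\ell\asymp\gamma^{-6}\,,\qquad
\Big(\frac{\nu_\ell}{N}\Big)^{1/2}\asymp\rho:=\frac1{\gamma p^{1/2}}+\frac1{\gamma^3p}\,.
\end{equation}

\subsection{The bootstrap variance.}

The bootstrap network $\bZ^\dag$ is obtained by flipping each edge indicator of $\bZ$ independently with probability $\delta\in[0,c]$, where $c<1/2$ is a constant. It is again a jittered version of the original network, with parameters
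\[
\alpha^\dag=\delta+(1-2\delta)\alpha\,,\qquad\beta^\dag=\delta+(1-2\delta)\beta\,,\qquad\gamma^\dag=(1-2\delta)\gamma\,.
\]
Let $\nu_\ell^\dag$ be the value of $\nu_\ell$ at these parameters. It is nonrandom, and equals $\nu_\ell$ if $\delta=0$.

Both $\gamma\lambda_{i,\ell}$ and $\gamma^3\kappa_\ell$ are free of $(\alpha,\beta)$. Thus $\nu_\ell$ is a cubic polynomial in the ratios $\sigma_{i,j}^2/\gamma^2$ whose coefficients are nonnegative and free of $(\alpha,\beta)$. As $\Var(Z_{i,j}^\dag)=(1-2\delta)^2\sigma_{i,j}^2+\delta(1-\delta)$, passing to $\bZ^\dag$ multiplies each ratio by $1+O(\delta)$. Therefore
\begin{equation}\label{eq:ratio}
\max_{\ell\in[p]}|\nu_\ell^\dag/\nu_\ell-1|=O(\delta)\,.
\end{equation}

\section{Gaussian approximation.}\label{sec:main}

\subsection{Main result.}

One statement covers any number of coordinates from $1$ to $p$. Write
\[
Y_\ell=(N/\nu_\ell^\dag)^{1/2}(\hat\theta_\ell-\theta_\ell)\,.
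\]

\begin{theorem}\label{thm}
Assume Condition {\rm\ref{cond}}. Let $\cJ\subset[p]$ be a nonempty set, possibly depending on $p$, and put $L=\log(8|\cJ|)$. If $\gamma\gg p^{-1/3}L^{1/2}$ and $0\le\delta\ll L^{-1}$, then, as $p\to\infty$,
\[
\sup\bigg|\PP(Y_\ell\in I_\ell\text{ for all }\ell\in\cJ)-\prod_{\ell\in\cJ}\Phi(I_\ell)\bigg|\to0\,,
\]
where the supremum runs over all families of intervals $(I_\ell)_{\ell\in\cJ}$.
\end{theorem}

\subsection{Simultaneous inference and phase transition.}

The choice $\cJ=[p]$ and $I_\ell=(-\infty,u_\ell]$ gives Theorem 3 of \citet{CHKYY}.

\begin{corollary}\label{cor:all}
Assume Condition {\rm\ref{cond}}, $\gamma\gg p^{-1/3}\log^{1/2}p$ and $0\le\delta\ll(\log p)^{-1}$. With $\mathbf{V}^\dag={\rm diag}(\nu_1^\dag,\ldots,\nu_p^\dag)$,
\[
\sup_{\mathbf{u}\in\mathbb{R}^p}\bigg|\PP\big\{N^{1/2}(\mathbf{V}^\dag)^{-1/2}(\hat{\btheta}-\btheta)\le\mathbf{u}\big\}-\prod_{\ell=1}^p\Phi(u_\ell)\bigg|\to0\,.
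\]
\end{corollary}

Their Theorem 1 follows on taking $|\cJ|$ fixed and $\delta=0$, because $\tilde b_\ell/\{(p-2)b_\ell\}\asymp(p\gamma^4)^{-1}$ by \eqref{eq:orders}.

\begin{corollary}\label{cor:fixed}
Assume Condition {\rm\ref{cond}} and $\gamma\gg p^{-1/3}$, and let $|\cJ|=s$ be fixed. Then $\{(N/\nu_\ell)^{1/2}(\hat\theta_\ell-\theta_\ell)\}_{\ell\in\cJ}$ converges in distribution to $\mathcal{N}(\mathbf{0},\mathbf{I}_s)$. The factor $N/\nu_\ell$ may be replaced by $(p-1)/b_\ell$ if $\gamma\gg p^{-1/4}$, and by $N/\tilde b_\ell$ if $\gamma\ll p^{-1/4}$.
\end{corollary}

\begin{remark}
(a) Our hypotheses are implied by the original ones. Theorem 1 of \citet{CHKYY} requires $\gamma\gg p^{-1/3}\log^{1/6}p$. Their Theorem 3 is stated with $\gamma\to0$ and $\delta\ll(p\log p)^{-1}$, although its proof also uses only $\delta\ll(\log p)^{-1}$. Both statements keep $\alpha$ and $\beta$ away from zero.

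(b) Their Theorem 2 is recovered as well. Its first part is Corollary \ref{cor:fixed} applied to $\bZ^\dag$, and its second part is \eqref{eq:ratio}. We do not discuss the estimation of $\nu_\ell^\dag$ or their extension to sparse networks.

(c) The original proofs call on decoupling, an exponential inequality for $U$-statistics, derivative bounds for the smoothed maximum, a Gaussian comparison theorem and Nazarov's inequality. None of these is needed below, and no covariance between two coordinates is computed. In exchange, our method is confined to limits with independent coordinates.
\end{remark}

\appendix
\section*{Supplement: proofs.}

The letter $C$ stands for a positive constant that depends at most on $C_0$ and may change from line to line; $C_r$ may also depend on $r$. We use the scaling, time-reversal, strong Markov and reflection properties of a standard Brownian motion $B$, together with the following textbook facts \citep{MP}. If $\tau$ is the exit time of $B$ from $(-m,1-m)$, where $0<m<1$, then $B(\tau)+m$ is Bernoulli$(m)$ and $\E\tau=m(1-m)$. Also $\|\tau\|_r\le C_r$, because $\tau$ is at most the exit time from $(-1,1)$, which has an exponential tail.

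Sums are bounded by the next inequality, whose short proof we recall.

\begin{inequ}[\citealp{Rio}]\label{ineq}
If $r\ge2$ and $d_1,\ldots,d_n$ are martingale differences, then $\|\sum_id_i\|_r^2\le(r-1)\sum_i\|d_i\|_r^2$.
\end{inequ}

Indeed, let $U,V$ have finite $r$-th moments, with $\E(V\,|\,U)=0$ and $\|U\|_r>0$. The function $g(t)=\E|U+tV|^r$ satisfies $g(t)\ge g(0)>0$ and $g'(0)=0$. By H\"older's inequality, $(g^{2/r})''\le(2/r)g^{2/r-1}g''\le2(r-1)\|V\|_r^2$. Hence $\|U+V\|_r^2\le\|U\|_r^2+(r-1)\|V\|_r^2$, and induction on $n$ gives the claim.

\section{Proof of Theorem \ref{thm}.}

The leading term of $Y_\ell$ is
\begin{equation}\label{eq:h}
h_\ell=\sum_{i\ne\ell}a_{i,\ell}\Zc_{i,\ell}+c_\ell Q_\ell\,,\qquad Q_\ell=\sum_{(i,j)\in\cH_\ell}\Zc_{i,\ell}\Zc_{j,\ell}\Zc_{i,j}\,,
\end{equation}
where $a_{i,\ell}=(p-2)\lambda_{i,\ell}(N\nu_\ell)^{-1/2}$ and $c_\ell=-\kappa_\ell(N\nu_\ell)^{-1/2}$. Distinct monomials in \eqref{eq:h} are orthogonal, so the definition of $\nu_\ell$ and \eqref{eq:orders} give
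\begin{equation}\label{eq:coef}
\E h_\ell^2=1\,,\qquad|a_{i,\ell}|\le Cp^{-1/2}\,,\qquad|c_\ell|\le Cp^{-1}\,.
\end{equation}
These bounds hold whichever part of $h_\ell$ dominates, which is why the three regimes need no separate treatment. The hypothesis on $\gamma$ gives
\begin{equation}\label{eq:small}
\rho L^{3/2}=o(p^{-1/6}L)+o(1)\to0\,.
\end{equation}
The three steps of the argument are the following lemmas, proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{la:exp}
Under the assumptions of Theorem {\rm\ref{thm}}, $\max_{\ell\in\cJ}|Y_\ell-h_\ell|=\Op(\rho L+\delta L^{1/2})$.
\end{lemma}

\begin{lemma}\label{la:emb}
Assume Condition {\rm\ref{cond}}. The network $\bZ$ can be constructed jointly with standard normal variables $\xi_1,\ldots,\xi_p$ so that, for every $\ell$, the variable $\xi_\ell$ is independent of $\cG_\ell=\sigma(Z_{i,j}:i,j\ne\ell)$ and
\[
\PP(|h_\ell-\xi_\ell|>p^{-1/5})\le Cp^{-3}\,.
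\]
\end{lemma}

The $\xi_\ell$ need not be independent of one another, or jointly normal. The next lemma, which does not involve the network, requires neither.

\begin{lemma}\label{la:fac}
Let $L=\log(8s)$ and $0<\epsilon\le L^{-1/2}$. For each $\ell\in[s]$, let $\xi_\ell$ be a standard normal variable independent of a random vector $(U_{k,\ell})_{k<\ell}$. Then, for any random variables $Y_1,\ldots,Y_s$ and intervals $I_1,\ldots,I_s$,
\begin{equation}\label{eq:fac}
\bigg|\PP(Y_\ell\in I_\ell\text{ for all }\ell\in[s])-\prod_{\ell=1}^s\Phi(I_\ell)\bigg|\le C(\epsilon L^{1/2})^{1/2}+\omega\,,
\end{equation}
where $\omega=\PP(\max_\ell|Y_\ell-\xi_\ell|>\epsilon)+3\sum_{k<\ell}\PP(|U_{k,\ell}-\xi_k|>\epsilon)$.
\end{lemma}

The theorem concerns only the law of $\bZ$, so we may use the construction of Lemma \ref{la:emb}. For $k\ne\ell$, let $U_{k,\ell}$ be $h_k$ with every monomial that contains an edge at $\ell$ deleted. The vector $(U_{k,\ell})_{k\ne\ell}$ is $\cG_\ell$-measurable, hence independent of $\xi_\ell$. Moreover,
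\[
h_k-U_{k,\ell}=\Zc_{k,\ell}\bigg(a_{\ell,k}+c_k\sum_{j\ne k,\ell}\Zc_{j,k}\Zc_{j,\ell}\bigg)\,.
\]
The terms of the last sum are independent, centered and bounded by one. By Inequality \ref{ineq} and \eqref{eq:coef}, $\|h_k-U_{k,\ell}\|_{10}\le Cp^{-1/2}$. Markov's inequality and Lemma \ref{la:emb} then yield
\begin{equation}\label{eq:del}
\PP(|U_{k,\ell}-\xi_k|>2p^{-1/5})\le Cp^{-3}\,.
\end{equation}
By \eqref{eq:small} and $\delta L\to0$, we can choose $\epsilon$ with
\[
p^{-1/5}+\rho L+\delta L^{1/2}\ll\epsilon\ll L^{-1/2}\,.
\]
Apply Lemma \ref{la:fac} to the coordinates in $\cJ$. The first term of $\omega$ tends to zero by Lemmas \ref{la:exp} and \ref{la:emb}, and the second is $O(p^{-1})$ by \eqref{eq:del}. Thus the right side of \eqref{eq:fac} tends to zero. It does not depend on the intervals, so Theorem \ref{thm} follows. $\hfill\Box$

\section{Proofs of Lemmas \ref{la:exp}--\ref{la:fac}.}\label{sec:lemmas}

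\subsection{Proof of Lemma \ref{la:exp}.}

Insert \eqref{eq:phi} into $\hat\mu_{\ell,k}$ and multiply out. For $k=1,2$,
\[
x_{\ell,k}:=\frac{\hat\mu_{\ell,k}}{\mu_{\ell,k}}-1=\frac{2}{N\mu_{\ell,k}}\big\{S_{\ell,k}+(-1)^kQ_\ell+R_{\ell,k}\big\}\,,
\]
where
\[
S_{\ell,1}=\gamma^2\sum_{i\ne\ell}\Zc_{i,\ell}\sum_{j\ne i,\ell}q_{j,\ell}(1-q_{i,j})\,,\qquad
S_{\ell,2}=-\gamma^2\sum_{i\ne\ell}\Zc_{i,\ell}\sum_{j\ne i,\ell}(1-q_{j,\ell})q_{i,j}\,.
\]
The remaining monomials form
\[
R_{\ell,k}=\sum_{(i,j)\in\cH_\ell}f_{i,j}\Zc_{i,j}+\sum_{j\ne\ell}\Zc_{j,\ell}\sum_{i<j,\,i\ne\ell}g_{i,j}\Zc_{i,\ell}\,.
\]
Here $f_{i,j}$ is a function of the edges at $\ell$ with $|f_{i,j}|\le3\gamma$, and $g_{i,j}$ is nonrandom with $|g_{i,j}|\le\gamma$. Both depend on $\ell$ and $k$.

Use Inequality \ref{ineq} with $r=L>2$. It applies directly to $S_{\ell,k}$. It applies to $Q_\ell$ and to the first sum in $R_{\ell,k}$ conditionally on the edges at $\ell$. For the second sum in $R_{\ell,k}$, apply it over $j$ and then over $i$. The result is
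\[
\|S_{\ell,k}\|_L\le C\gamma^2p^{3/2}L^{1/2}\,,\qquad\|Q_\ell\|_L\le CpL^{1/2}\,,\qquad\|R_{\ell,k}\|_L\le C\gamma pL\,.
\]
Taking a maximum over $\ell\in\cJ$ inside these norms costs at most a factor $|\cJ|^{1/L}\le e$. Recall that $N\mu_{\ell,k}\asymp p^2\gamma^3$, $(p\gamma^2)^{-1}\le\rho^2$ and $\rho L^{1/2}\to0$. It follows that
\[
\max_{\ell\in\cJ}\frac{|R_{\ell,k}|}{N\mu_{\ell,k}}=\Op(\rho^2L)\,,\qquad\max_{\ell\in\cJ}|x_{\ell,k}|=\Op(\rho L^{1/2})=o_{\rm p}(1)\,.
\]
Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we obtain, uniformly over $\ell\in\cJ$,
\[
\hat\theta_\ell-\theta_\ell=\tfrac12(x_{\ell,1}-x_{\ell,2})+\Op(\rho^2L)=(\nu_\ell/N)^{1/2}h_\ell+\Op(\rho^2L)\,,
\]
and also $\hat\theta_\ell-\theta_\ell=\Op(\rho L^{1/2})$. Multiply by $(N/\nu_\ell)^{1/2}\asymp\rho^{-1}$. By \eqref{eq:ratio}, using $\nu_\ell^\dag$ instead of $\nu_\ell$ in this factor adds $\Op(\delta L^{1/2})$. $\hfill\Box$

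\subsection{Proof of Lemma \ref{la:emb}.}

Take independent Brownian motions $B_0$ and $B_{i,j}=B_{j,i}$, $i<j$. Let $\tau_{i,j}$ be the exit time of $B_{i,j}$ from $(-\E Z_{i,j},1-\E Z_{i,j})$, and realize the network by $\Zc_{i,j}=B_{i,j}(\tau_{i,j})$. All the $\xi_\ell$ are defined on this space. We describe $\xi_p$; the others are obtained by relabeling the nodes.

Drop the subscript $p$ from $a_{i,p}$, $c_p$, $B_{i,p}$, $\tau_{i,p}$ and $\sigma_{i,p}$, and put $w_i=\Zc_{i,p}$. Then
\[
h_p=\sum_{i<p}v_iw_i\,,\qquad v_i=a_i+c\sum_{j<i}w_j\Zc_{i,j}\,.
\]
Let $\cF_i$ be generated by $\cG_p$ and $B_1,\ldots,B_i$, so that $v_i$ is $\cF_{i-1}$-measurable. Join end to end the paths
\[
t\mapsto v_iB_i(t/v_i^2)\,,\quad0\le t\le v_i^2\tau_i\,,\qquad i=1,\ldots,p-1\,,
\]
omitting those with $v_i=0$, and continue with $B_0$. The resulting path $W$ satisfies
\[
h_p=W(T)\,,\qquad T=\sum_{i<p}v_i^2\tau_i\,.
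\]

We claim that $W$ is a Brownian motion independent of $\cF_0=\cG_p$. Let $W_i$ be the path built in the same way from the $i$-th piece onwards, so that $W_p=B_0$ and $W_1=W$. Suppose that $W_{i+1}$ is a Brownian motion independent of $\cF_i$, as is true for $i=p-1$. Given $\cF_{i-1}$, the number $v_i$ is fixed, and $W_i$ is a Brownian motion run to a stopping time and continued by an independent one. By the strong Markov property, its conditional law is that of a Brownian motion. Backward induction proves the claim. We set $\xi_p=W(1)$.

It remains to show that $T$ is close to $1$. Given $w_1,\ldots,w_{p-1}$, the $v_i$ are independent, because they involve disjoint sets of edges. Their conditional second moments are $m_i=a_i^2+c^2\sum_{j<i}\sigma_{i,j}^2w_j^2$. Since $\sum_i\sigma_i^2\E m_i=\E h_p^2=1$,
\[
T-1=\sum_{i<p}v_i^2(\tau_i-\sigma_i^2)+\sum_{i<p}\sigma_i^2(v_i^2-m_i)+\sum_{j<p}\bigg(c^2\sum_{j<i<p}\sigma_i^2\sigma_{i,j}^2\bigg)(w_j^2-\sigma_j^2)\,.
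\]
The terms of the first sum are martingale differences for $(\cF_i)$. Those of the second are independent and centered given $w_1,\ldots,w_{p-1}$. Those of the third are independent and centered.

Inequality \ref{ineq} and \eqref{eq:coef} give $\|v_i\|_r\le C_rp^{-1/2}$ for every $r\ge2$. Hence each term of each sum has $r$-th moment norm at most $C_r/p$, and a second use of Inequality \ref{ineq} gives $\|T-1\|_r\le C_rp^{-1/2}$. By Markov's inequality with $r=60$, and the reflection principle on each side of $t=1$,
\begin{align*}
\PP(|h_p-\xi_p|>p^{-1/5})&\le\PP(|T-1|>p^{-9/20})+\PP\Big\{\sup_{|t-1|\le p^{-9/20}}|W(t)-W(1)|>p^{-1/5}\Big\}\\
&\le Cp^{-3}+8\{1-\Phi(p^{1/40})\}\le Cp^{-3}\,.
\end{align*}
This is the required bound. $\hfill\Box$

\subsection{Proof of Lemma \ref{la:fac}.}

Put $\eta=\epsilon L^{1/2}\le1$, $t_\ell=1-\Phi(I_\ell)$ and $\Lambda=\sum_\ell t_\ell$. Let $D$ be the probability that, for some $k$, the variable $\xi_k$ lies within $2\epsilon$ of a finite endpoint of $I_k$.

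We first bound $D$. If $u$ is a finite endpoint of $I_k$, then $t_k\ge1-\Phi(|u|)\ge\phi(u)/(1+|u|)$ by the usual bound on Mills' ratio. For $|u|\le(2L)^{1/2}$, therefore,
\[
\PP(|\xi_k-u|\le2\epsilon)\le4\epsilon e^{2\epsilon|u|}\phi(u)\le C\epsilon\phi(u)\le C\eta t_k\,.
\]
The left side decreases in $|u|$, so for larger $|u|$ it is at most $C\epsilon\phi\{(2L)^{1/2}\}\le C\eta/s$. Summing over endpoints gives $D\le C\eta(1+\Lambda)$.

Next we remove one coordinate at a time. Define
\begin{gather*}
A_\ell=\{\xi_k\in I_k\text{ for all }k\le\ell\}\,,\qquad A_\ell'=\{U_{k,\ell}\in I_k\text{ for all }k<\ell\}\,,\\
E_\ell=\{|U_{k,\ell}-\xi_k|>\epsilon\text{ for some }k<\ell\}\,,\\
F_\ell=\{U_{k,\ell}\text{ is within }\epsilon\text{ of a finite endpoint of }I_k\text{ for some }k<\ell\}\,.
\end{gather*}
The events $A_{\ell-1}$ and $A_\ell'$ coincide outside $E_\ell\cup F_\ell$, and $\PP(F_\ell)\le D+\PP(E_\ell)$. The variable $\chi_\ell=t_\ell-\one(\xi_\ell\notin I_\ell)$ is centered and independent of $A_\ell'$ and $F_\ell$. It satisfies $|\chi_\ell|\le1$ and $\E|\chi_\ell|\le2t_\ell$. Consequently,
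\begin{align*}
|\PP(A_\ell)-(1-t_\ell)\PP(A_{\ell-1})|&=\big|\E[\chi_\ell\{\one(A_{\ell-1})-\one(A_\ell')\}]\big|\\
&\le2t_\ell\PP(F_\ell)+\PP(E_\ell)\le2t_\ell D+3\PP(E_\ell)\,.
\end{align*}
Iterating from $\PP(A_0)=1$ gives $|\PP(A_s)-\prod_\ell(1-t_\ell)|\le2\Lambda D+3\sum_\ell\PP(E_\ell)$. Replacing every $\xi_\ell$ by $Y_\ell$ changes $\PP(A_s)$ by at most $D+\PP(\max_\ell|Y_\ell-\xi_\ell|>\epsilon)$. Hence the left side of \eqref{eq:fac} is at most
\begin{equation}\label{eq:Lam}
(1+2\Lambda)D+\omega\le C\eta(1+\Lambda)^2+\omega\,.
\end{equation}

Let $K=\eta^{-1/4}\ge1$. If $\Lambda\le K+1$, then \eqref{eq:Lam} proves \eqref{eq:fac}. Otherwise, replace the intervals by $\mathbb{R}$ one at a time until $K<\Lambda\le K+1$. This is possible because each replacement lowers $\Lambda$ by at most one. Neither the probability nor the product in \eqref{eq:fac} decreases. The new product is at most $e^{-K}\le K^{-2}=\eta^{1/2}$, so by \eqref{eq:Lam} the new probability is at most $C\eta^{1/2}+\omega$. The original probability and product therefore both lie in $[0,C\eta^{1/2}+\omega]$, and \eqref{eq:fac} holds in this case too. $\hfill\Box$

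\end{document}
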